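\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{The resolution limit of diffusion parameter estimation\\ for aggregation equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the diffusion parameter $\nu$ of a large aggregating particle system can be and still be estimated from $K$ trajectories sampled with time step $\Delta t$. The kernel is known, and the initial density is unknown apart from an upper bound. For the regularized Newtonian kernel in dimension $d\ge2$, we construct an estimator whose relative error is $O(\sqrt{\Delta t})$ for $\exp(-c/\sqrt{\Delta t})\le\nu\le1$. This range is optimal up to the constant in the exponent: if $\nu\le\exp(-C/\sqrt{\Delta t})$ and $K\le\nu^{-c}$, then unobserved particles can imitate the noise, and no estimator recovers even the order of magnitude of $\nu$. Both results assume that the number of particles exceeds a power of $K/(\nu\Delta t)$. For bounded Lipschitz kernels and fixed $K$, the worst-case limit is $\Delta t^3$ up to a logarithm.
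\end{abstract}
{\small {\bf Keywords:} Minimax lower bound, small noise, partial observation, Newtonian aggregation, mean-field limit, Lagrangian trajectories.}

\section{Introduction}

To fit a model of collective motion to data, one has to separate the random part of the motion of an agent from the part caused by the other agents. If only a few agents are tracked, a sufficiently weak noise is lost in the influence of those who are not seen. This article finds the level at which that happens for aggregation models.

We work in the setting of Huang, Liu and Lu \cite{HLL}. The positions of $N$ agents in $\RR^d$, $d\ge2$, solve
\begin{equation}\label{sys}
dX_i^t=\frac1{N-1}\sum_{j\ne i}F^N(X_i^t-X_j^t)\,dt+\sqrt{2\nu}\,dB_i^t,\qquad i=1,\dots,N,
\end{equation}
where the $B_i$ are independent Brownian motions and the $X_i^0$ are i.i.d.\ with density $\rho_0$. The kernel is a regularization of the attractive or repulsive Newtonian kernel:
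\[
F(x)=\frac{c_*x}{|x|^d},\quad c_*=\mp\frac1{|S^{d-1}|},\qquad F^N=F*\big(N^{d\delta}\psi(N^\delta\cdot)\big),\quad 0<\delta<\frac1d .
\]
Here $\psi\in C_c^\infty$ is a radial probability density. The corresponding mean-field equation is
\begin{equation}\label{pde}
\partial_t\rho=\nu\Delta\rho-\nabla\cdot(\rho\,F*\rho).
\end{equation}
The data are the positions $X_i^{(n)}:=X_i^{t_n}$ for $1\le i\le K$ and $t_n=n\Delta t$, $0\le n\le M$. We take the horizon $T=M\Delta t$ to be $1$. This is no restriction, since the change of variables $(x,t)\to(T^{-1/d}x,t/T)$ preserves the form of \eqref{sys}. The law of the data is denoted by $\bP^N_{\nu,\rho_0}$. The observer knows only that $\rho_0$ belongs to the set $\cD_\Lambda$ of probability densities bounded by a given $\Lambda>0$.

The estimator of \cite{HLL} is the normalized sum of squared increments. For $N$ large depending on $\nu$, their Theorem 1.1 bounds its relative error by a quantity of order
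\begin{equation}\label{old}
(\Delta t/\nu)^{1/2}+(KM)^{-1/2}.
\end{equation}
This is informative only if $\nu\gg\Delta t$. For that estimator the restriction is real, because the squared drift contributes a term of order $\Delta t$ however small $\nu$ is. Our question is \emph{how far below $\Delta t$ the parameter can be measured by any method}. The answer also bears on a question raised in \cite{HLL}, namely how the singularity of the kernel affects the accuracy of estimation.

Inference for discretely observed diffusions with small noise is well developed \cite{SU,GS,GLV}. For particle systems, parametric and nonparametric estimators of the diffusion coefficient are studied in \cite{AHPP} and \cite{APP}. In regression, it is classical to estimate a variance by differencing away an unknown mean \cite{HKT}, and to prove lower bounds by making the mean random \cite{WBCL}. We use both ideas. Our problem differs from these works in three ways. 1) In \cite{SU,GS,GLV} the drift lies in a finite-dimensional family, whereas here it depends on an unknown function. 2) In \cite{AHPP,APP} the whole system is observed and the noise does not vanish. 3) Unlike a regression function, our drift cannot be chosen freely. It has to be generated from initial data by a known nonlinear equation.

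The third point leads to the time regularity of Lagrangian trajectories. For the planar Euler equation with bounded vorticity, Gamblin \cite{Ga} proved that they are of Gevrey class $3$ (see also \cite{Su}), and Latocca and Zodji \cite{LZ} recently showed that on the torus they are generically not analytic. For regular planar aggregation patches they are analytic \cite{BM}. We borrow from Serfati \cite{Se} and Shnirelman \cite{Sh} the idea of treating the flow as a holomorphic differential equation in a Banach space. The quantitative estimates that we need are proved below. Regularity estimates, even sharp ones, do not by themselves yield a statistical lower bound. For that, the sampled trajectories must fill out a ball of controlled radius in $\RR^{dKM}$.

We now define the estimator. Let $m=\lfloor c_1/\sqrt{\Delta t}\rfloor$, and define real weights $w_j$, $|j|\le2m+3$, by
\begin{equation}\label{filter}
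\sum_jw_je^{ij\theta}=A_m\cos^2\theta\int_0^\theta\sin^{2m+1}s\,ds,
\end{equation}
where $A_m>0$ is chosen so that $\sum_jw_j^2=1$. The integral is the maximally flat filter of wavelet theory \cite{Da}, and the factor $\cos^2\theta$ improves the decay of the weights. With $\cI=\{n:2m+4\le n\le T_0M-2m-4\}$, put
\begin{equation}\label{est}
\widetilde\nu:=\frac1{2dK|\cI|\Delta t}\sum_{i=1}^K\sum_{n\in\cI}\Big|\sum_jw_j\big(X_i^{(n+j+1)}-X_i^{(n+j)}\big)\Big|^2 .
\end{equation}
The constants $c_1>0$ and $T_0\in(0,1]$ are fixed in Section \ref{sec:upper}. They depend only on $d,\delta,\psi,\Lambda$, as do the constants in the two main theorems.

\begin{thm}\label{upper}
There are $c,C>0$ with the following property. Suppose that
\[
\Delta t\le c,\qquad e^{-c/\sqrt{\Delta t}}\le\nu\le1,\qquad N\ge\big(K/(\nu\Delta t)\big)^C .
\]
Then for every $\rho_0\in\cD_\Lambda$ and $\gamma\in(0,1)$,
\begin{equation}\label{uppereq}
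\PP\Big(\Big|\frac{\widetilde\nu}\nu-1\Big|\le\gamma+C\Delta t\log\frac1{\nu\Delta t}\Big)\ge1-Ce^{-cKM\gamma^2}-N^{-c}.
\end{equation}
\end{thm}

\begin{thm}\label{lower}
There are $c,C>0$ with the following property. Suppose that
\[
\Delta t\le c,\qquad0<\nu\le e^{-C/\sqrt{\Delta t}},\qquad \nu^{1+c}\le\nu'\le\nu,\qquad K\le\nu^{-c}.
\]
Then there are $\rho_0^*\in\cD_\Lambda$ and a finitely supported probability measure $\pi$ on $\cD_\Lambda$ such that, for all $N\ge\nu^{-C}$,
\begin{equation}\label{lowereq}
\Big\|\bP^N_{\nu,\rho_0^*}-\int\bP^N_{\nu',\rho_0}\,\pi(d\rho_0)\Big\|_\TV\le\nu^c .
\end{equation}
\end{thm}

Theorem \ref{upper} replaces the first term of \eqref{old} by $\Delta t\log(1/(\nu\Delta t))$, which is $O(\sqrt{\Delta t})$ throughout its range. For fixed $K$, the relative error is therefore of the same order as for free Brownian particles. On the other side, take $\nu'=\nu^{1+c}$ in Theorem \ref{lower} and consider the event that an estimator exceeds $\sqrt{\nu\nu'}$. It follows that every estimator is wrong by a factor of at least $\nu^{-c/2}$, with probability at least $(1-\nu^c)/2$, for one of the two parameters and some $\rho_0\in\cD_\Lambda$. In this sense the resolution limit $\nu_*$ satisfies
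\[
\log(1/\nu_*)\asymp\Delta t^{-1/2},
\]
and tracking polynomially many particles in $1/\Delta t$ does not change this order. The limit lies far below the one for general bounded Lipschitz kernels (Theorem \ref{lip}).

Two restrictions should be kept in mind. As in \cite{HLL}, $N$ is large in terms of $\nu$, and we make no claim for smaller $N$. Also, the densities in Theorem \ref{lower} are compactly supported, but the diameter of their support is a power of $1/\nu$. We do not treat densities confined to a fixed ball.

The exponent can be guessed as follows. A bounded density with structure on $L$ dyadic scales can produce a strain of order $L$ in a region of mass $e^{-CL}$. The motion there is analytic in a time strip of width $1/L$, so it emits a signal of size $e^{-CL-\omega/L}$ at frequency $\omega$. At the sampling frequency $\omega=1/\Delta t$, the best choice is $L\asymp\Delta t^{-1/2}$.

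The proof of Theorem \ref{lower} has three steps. First, a pole of the complexified many-body problem gives a union of balls whose quadrupole moment has a large time derivative of prescribed order. Second, time translations and dilations of such solutions give a basis of the space of sampled signals, with inverse bounded by $\exp(C/\sqrt{\Delta t})$. Third, we hide many small copies of these solutions around dilute clouds of particles. Reflecting the copies makes each cloud follow an independent Brownian path at the sampling times.

Section \ref{sec:mf} contains the mean-field limit in total variation and the estimates in complex time. Theorem \ref{upper} is proved in Section \ref{sec:upper} and Theorem \ref{lower} in Section \ref{sec:lower}. Section \ref{sec:lip} treats bounded Lipschitz kernels.

\section{Mean-field limit and estimates in complex time}\label{sec:mf}

\subsection{Preliminaries}

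\textbf{Notations:} From now on $h:=\Delta t=1/M$. Positive constants $c,C$ may change from line to line and depend only on $d,\delta,\psi,\Lambda$. Constants written $C_0$ are also independent of $\Lambda$. For a path $B$ we put $B^*=\sup_{t\le1}|B^t|$. For $x,y\in\CC^d$ we write $x\cdot y=\sum x_ky_k$. The total variation distance is the largest difference between the probabilities of an event.

Besides $F^N$ we use the analytic regularization
\[
F_r(x)=c_*x\,(x\cdot x+r^2)^{-d/2},\qquad\|F_r-F\|_{L^1}\le C_0r .
\]
The divergence of each of $F,F^N,F_r$ is a measure of total variation one.

We recall the standard local theory of \eqref{pde}, which holds for all three kernels (see \cite[Section 2.1]{HLL} for $\nu>0$ and \cite{BLL} for $\nu=0$). Let $0\le\rho_0\le\Lambda$ have mass at most one, and compact support if $\nu=0$. The maximum principle gives $\|\rho_t\|_\infty\le\Lambda/(1-\Lambda t)$. Hence there is a unique solution in $L^1\cap L^\infty$ for $0\le t\le1/(2\Lambda)$, and $\rho_t\le2\Lambda$. If $\nu=0$, the same holds backward in time. The velocity $u=F*\rho$ is bounded and log-Lipschitz, with $|\nabla\cdot u|\le2\Lambda$. For each point $a$ and continuous path $B$ there is thus a unique solution of
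\[
Y^t(a,B)=a+\int_0^tu(s,Y^s(a,B))\,ds+\sqrt{2\nu}B^t .
\]
If $\EE'$ denotes expectation over a Brownian motion $B'$, then
\begin{equation}\label{rep}
u(t,x)=\EE'\int F\big(x-Y^t(a',B')\big)\rho_0(a')\,da' .
\end{equation}
For \emph{fixed} $B$, the map $Y^t(\cdot,B)$ is the flow of $u(t,\cdot+\sqrt{2\nu}B^t)$ followed by a translation. Therefore
\begin{equation}\label{compress}
Y^t(\cdot,B)\text{ increases densities by a factor of at most }e^{2\Lambda t}\le3 .
\end{equation}
When $\nu=0$ we write $Z^t(a)$ for $Y^t(a,B)$.

The log-Lipschitz estimate will be used in the following form.

\begin{lem}\label{loglip}
Let $\mu$ be a measure of mass at most one. Let $\xi,\xi'$ be maps into $\RR^d$ which push $\mu$ forward to densities bounded by $\lambda$, and suppose that $|\xi-\xi'|\le\epsilon$. If $0<r\le1/2$ and $r^d\le\lambda$, then
\[
\int|F(\xi)-F(\xi')|\,d\mu\le C_0\lambda\log(1/r)\,(\epsilon+r),\qquad\int|F(\xi)|\,d\mu\le C_0\lambda^{1-1/d},
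\]
where $C_0$ depends only on $d$.
\end{lem}
\begin{proof}
We have $|F(\xi)-F(\xi')|\le C_0(g(\xi)+g(\xi'))$ with $g(x)=\min\{|x|^{1-d},(\epsilon+r)|x|^{-d}\}$. Since $g$ is radially decreasing, $\int g(\xi)\,d\mu$ is at most $\lambda$ times the integral of $g$ over the centered ball of volume $1/\lambda$. The radius of this ball is at most $C_0/r$, which gives the first bound. The second is proved in the same way.
\end{proof}

\begin{lem}\label{girsanov}
Let $B$ be a Brownian motion of any dimension in a filtration $(\mathcal F_t)$. Let $\xi$ be $\mathcal F_0$-measurable and let $b$ be progressively measurable. For every $\alpha>0$, the total variation distance between the laws of $(\xi,\sqrt{2\nu}B+\int_0^\cdot b)$ and $(\xi,\sqrt{2\nu}B)$ is at most $\PP(\int|b|^2dt>\alpha)+\sqrt{\alpha/\nu}$.
\end{lem}
\begin{proof}
Set $b$ to zero once $\int|b|^2$ reaches $\alpha$. For the modified drift, Girsanov's theorem bounds the relative entropy by $\alpha/(4\nu)$, and Pinsker's inequality applies.
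\end{proof}

We also need the two-constants theorem \cite{Ra}. If $f$ is holomorphic with $|f|\le A$ in a disc, and $|f|\le a\le A$ on a segment in the disc, then $|f|\le a^\vartheta A^{1-\vartheta}$ on any given compact subset. The exponent $\vartheta\in(0,1)$ depends only on the three sets, up to similarity.

\subsection{Mean-field limit in total variation}

The next proof follows the coupling argument of \cite{LP,HLL}. We include it because we need the dependence on $\nu$, and because the Gronwall factor, which is a power of $N$, has to be kept small.

\begin{proposition}\label{mf}
There is $\kappa_0\in(0,1/2]$, depending only on $d,\delta,\psi$, such that the following holds. Let $T_0\le\min\{1,\kappa_0/\Lambda\}$, $\rho_0\in\cD_\Lambda$, $0<\nu\le1$ and $K\le N$. Let $Y_i=Y(X_i^0,B_i)$ be the mean-field trajectories for the kernel $F$. Then the laws of $(X_i)_{i\le K}$ and $(Y_i)_{i\le K}$ on $[0,T_0]$ are within $C(K/\nu)^{1/2}N^{-c}$ in total variation.
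\end{proposition}
\begin{proof}
We may assume that $N$ is large. Put $\varepsilon=N^{-\delta}$ and $\beta=(1-d\delta)/4$, so that $N\varepsilon^d=N^{4\beta}$. Let $\bar\rho,\bar u,\bar Y$ be the mean-field objects for $F^N$, and let $\bar Y_i=\bar Y(X_i^0,B_i)$. With $L(x)=(|x|+\varepsilon)^{-d}$ we have
\[
|F^N(x)|\le C_0(|x|+\varepsilon)^{1-d},\qquad|F^N(x+\zeta)-F^N(x)|\le C_0L(x)|\zeta|\quad\text{for }|\zeta|\le2\varepsilon .
\]
Moreover $\|F^N-F\|_{L^1}\le C_0\varepsilon$ and $L*\bar\rho_t\le C_0\Lambda\log N+1$. Define
\[
A_t=\max_i\Big|\frac1{N-1}\sum_{j\ne i}F^N(\bar Y_i^t-\bar Y_j^t)-F^N*\bar\rho_t(\bar Y_i^t)\Big|,
\]
and define $H_t$ in the same way with $L$ in place of $F^N$. Given $\bar Y_i^t$, the summands are independent. For $F^N$ they are bounded by $C\varepsilon^{1-d}$ and have variance at most $C\varepsilon^{2-d}\log N$. For $L$ both quantities are at most $C\varepsilon^{-d}$. Bernstein's inequality and a union bound give $\EE A_t^2\le C\varepsilon^2N^{-3\beta}$ and $\EE H_t^2\le CN^{-3\beta}$. Outside an event of probability $CN^{-\beta}$ we therefore have
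\[
\int_0^{T_0}A_t^2\,dt\le\varepsilon^2N^{-2\beta},\qquad\int_0^{T_0}H_t^2\,dt\le1 .
\]
We assume these two bounds from now on.

As long as $e(t):=\max_i|X_i^t-\bar Y_i^t|\le\varepsilon$, the drifts of $X_i$ and $\bar Y_i$ differ by at most $C_0(\Lambda\log N+1+H_t)e(t)+A_t$. Gronwall's lemma gives $e(t)\le C\varepsilon N^{C_0\kappa_0-\beta}$, which is less than $\varepsilon$ if $\kappa_0$ is small. So the bound persists up to $T_0$, and the two drifts differ by at most $C\varepsilon\log N$ in $L^2(0,T_0)$.

Next let $e_1(t)=\sup_{a,B}|\bar Y^t(a,B)-Y^t(a,B)|$. By \eqref{rep}, \eqref{compress} and Lemma \ref{loglip},
\[
|\bar u(t,x)-u(t,x')|\le C_0\Lambda\log N\,\big(|x-x'|+e_1(t)+\varepsilon\big).
\]
Hence $e_1\le\varepsilon N^{C_0\kappa_0}\le\varepsilon^{2/3}$ for small $\kappa_0$. Altogether, the drift of $X_i$ equals $u(t,X_i^t)+b_i^t$ with $\int_0^{T_0}|b_i|^2\le\varepsilon$, outside the exceptional event. Since $X_i=Y(X_i^0,B_i+(2\nu)^{-1/2}\int_0^\cdot b_i)$, Lemma \ref{girsanov} with $\alpha=K\varepsilon$ completes the proof.
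\end{proof}

\subsection{The flow without diffusion in complex time}

\begin{lem}\label{complex}
Let $0\le\rho\le\lambda$ have mass at most one, and let $0<r\le1/2$. The solution of
\[
\partial_tZ_r^t(a)=\int F_r\big(Z_r^t(a)-Z_r^t(a')\big)\rho(a')\,da',\qquad Z_r^0(a)=a,
\]
extends holomorphically to $|t|\le c/\log(1/r)$, where $c$ depends only on $d$ and $\lambda$. In this disc the supremum norm and the Lipschitz constant of $Z_r^t-\mathrm{id}$ are at most $1/8$.
\end{lem}
\begin{proof}
For $x\in\RR^d$ and $\zeta\in\CC^d$,
\begin{equation}\label{cone}
|\zeta|\le|x|/4\quad\Longrightarrow\quad\operatorname{Re}\,(x+\zeta)\cdot(x+\zeta)\ge\tfrac7{16}|x|^2 .
\end{equation}
At such points $F_r$ is holomorphic, and $|\nabla^kF_r(x+\zeta)|\le C(|x|+r)^{1-d-k}$ for $k=0,1$. Consider the Banach space of maps $z:\RR^d\to\CC^d$ with norm $\sup|z|+\operatorname{Lip}z$. On its ball of radius $1/4$, the vector field
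\[
z\mapsto\int F_r\big(\cdot-a'+z(\cdot)-z(a')\big)\rho(a')\,da'
\]
has norm at most $C\log(1/r)$. It is holomorphic, because it is bounded and its point evaluations are holomorphic. Cauchy's estimate bounds its derivative by $C\log(1/r)$ on the ball of radius $1/8$. Picard iteration in complex time gives the result.
\end{proof}

Throughout the rest of the paper, $q(x):=x_1x_2$.

\begin{lem}\label{gevrey}
There are $\tau_0\in(0,1/4]$ and $C$, depending only on $d$, with the following property. Let $\nu=0$, and let $0\le\rho_0\le1$ be supported in $\{|x|\le1/2\}$. For $|t|\le\tau_0$ the solution is supported in the unit ball, and $s(t)=\int q\rho_t$ satisfies
\[
|s^{(n)}(t)|\le C^{n+1}(n!)^2,\qquad n\ge0 .
\]
If $s_k$ is the same moment for the kernel $F_r$ with $r=e^{-k}$, then $s_k\to s$ in $C^\infty([-\tau_0,\tau_0])$.
\end{lem}
\begin{proof}
The support property holds for small $\tau_0$ because the velocity is bounded. Lemma \ref{loglip} and Gronwall's lemma give $\sup_a|Z_r^t-Z^t|\le r^{1-C|t|}\le r^{1/2}$ for $|t|\le2\tau_0$. Thus $|s_k-s|\le Ce^{-k/2}$ on that interval.

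Let $|t_0|\le\tau_0$. Lemma \ref{complex}, started at time $t_0$, shows that $s_{k+1}-s_k$ is holomorphic and bounded by $C$ for $|t-t_0|\le c/k$. By the two-constants theorem it is bounded by $Ce^{-ck}$ on the disc of half that radius. Hence $|(s_{k+1}-s_k)^{(n)}(t_0)|\le Cn!(Ck)^ne^{-ck}$, and likewise $|s_1^{(n)}(t_0)|\le C^{n+1}n!$. Summing over $k$ proves both remaining claims.
\end{proof}

\section{The filtered estimator and the proof of Theorem \ref{upper}}\label{sec:upper}

\begin{lem}\label{weights}
The weights \eqref{filter} satisfy $|w_j|\le C(1+|j|)^{-2}$ uniformly in $m\ge1$. Also $\sum_jw_jp(j)=0$ for every polynomial $p$ of degree at most $2m+1$.
\end{lem}
\begin{proof}
The right side of \eqref{filter} is an even trigonometric polynomial with a zero of order $2m+2$ at the origin. This gives the second claim. Let $I_m=\int_0^{\pi/2}\sin^{2m+1}s\,ds\asymp m^{-1/2}$. The integral in \eqref{filter} lies in $[0,2I_m]$ and is at least $I_m$ on $[\pi/2,\pi]$, so $A_m\asymp\sqrt m$. Since $|\cos^k\theta\sin^{2m}\theta|\le Cm^{-k/2}$ for $k=1,3$, the right side and its second derivative are bounded uniformly in $m$. This gives the first claim.
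\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $T_0=\min\{1,\kappa_0/\Lambda\}$. By Proposition \ref{mf} and the assumption on $N$, we may replace $X_i$ by $Y_i$ at a cost of $N^{-c}$ in probability. Put $r=\sqrt{\nu h}$ and $\ell=\log(1/r)$. Once $c_1$ has been fixed, we choose the constant $c$ of the theorem so small that
\[
\nu\ge e^{-m},\qquad h\ge e^{-m},\qquad|\cI|\ge T_0M/2 .
\]
In particular $\ell\le m$.

Fix $n\in\cI$. Let $Z_r$ be the flow of Lemma \ref{complex} for the density $\rho_{t_n}$, and put
\[
\bar Y^t(a,B)=Z_r^{t-t_n}\big(Y^{t_n}(a,B)\big).
\]
This is holomorphic in a disc $|t-t_n|\le c'/m$, where $c'=c'(d,\Lambda)$, and stays within $1/8$ of $Y^{t_n}$ there. The filter uses only the window $|t-t_n|\le(2m+4)h\le6c_1^2/m$. Fix $c_1$ so that $6c_1^2\le c'/10$. On the window, $\bar Y$ is then within $10^{-2m}$ of its Taylor polynomial of degree $2m$. By Lemma \ref{weights},
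\begin{equation}\label{smooth}
\Big|\sum_jw_j\big(\bar Y^{t_{n+j+1}}-\bar Y^{t_{n+j}}\big)\Big|\le C\,10^{-2m}\le Chr .
\end{equation}

On the window we write
\[
Y^t-\bar Y^t=\sqrt{2\nu}(B^t-B^{t_n})+\int_{t_n}^tb^s\,ds,\qquad\epsilon_t(B)=\sup_a|Y^t(a,B)-\bar Y^t(a,B)| .
\]
This identity is pathwise, so it may be used on both sides of $t_n$. The velocity of $\bar Y$ is given by \eqref{rep} with $F_r,\bar Y$ in place of $F,Y$. For fixed $B'$, both $Y^t(\cdot,B')$ and $\bar Y^t(\cdot,B')$ push $\rho_0$ to densities bounded by $C$, by \eqref{compress} and Lemma \ref{complex}. Applying Lemma \ref{loglip} before taking $\EE'$, we obtain
\[
|b^t|\le C\ell\big(r+\epsilon_t(B)+\EE\epsilon_t\big).
\]
Let $\omega_{n,k}(B)=\sup_{|t-t_n|\le kh}|B^t-B^{t_n}|$, so that $\EE\omega_{n,k}^2\le Ckh$. On the window $\ell|t-t_n|\le C$. Gronwall's lemma, applied first to $\EE\epsilon_t$ and then to $\epsilon_t(B)$, gives
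\begin{equation}\label{drift}
|b^t|\le C\ell\big(r\sqrt k+\sqrt\nu\,\omega_{n,k}(B)\big)\qquad\text{for }|t-t_n|\le kh,\quad1\le k\le2m+4 .
\end{equation}

Define
\[
G_{i,n}=h^{-1/2}\sum_jw_j\big(B_i^{t_{n+j+1}}-B_i^{t_{n+j}}\big),\qquad H_{i,n}=h^{-1/2}\sum_j|w_j|\,\omega_{n,|j|+1}(B_i).
\]
For such arrays write $\|G\|^2=(dK|\cI|)^{-1}\sum_{i,n}|G_{i,n}|^2$. Since $\sum|w_j|(1+|j|)^{1/2}\le C$, estimates \eqref{smooth} and \eqref{drift} give
\begin{equation}\label{split}
\Big|\sqrt{\widetilde\nu/\nu}-\|G\|\Big|\le Ch\ell\,(1+\|H\|),\qquad\EE\|G\|^2=1,\qquad\EE\|H\|^2\le C .
\end{equation}

It remains to use Gaussian concentration \cite{Le}: a functional with Lipschitz constant $L$ in the Cameron--Martin norm deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$. Because $\sum|w_j|\le C$, the Lipschitz constant of $\|G\|$ is at most $C(KM)^{-1/2}$. For an absolutely continuous path $f$ we have $\sum_n\omega_{n,k}(f)^2\le2k^2h\int|f'|^2$. Since $\sum|w_j|(1+|j|)\le C\log m$, the Lipschitz constant of $\|H\|$ is at most $C(KM)^{-1/2}\log m$. Consequently, outside an event of probability $Ce^{-cKM\gamma^2}$,
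\[
\big|\|G\|-1\big|\le\gamma/8,\qquad\|H\|\le C+\gamma\log m .
\]
For small $h$ the quantity $h\ell\log m\le hm\log m$ is small. So \eqref{split} yields $|\sqrt{\widetilde\nu/\nu}-1|\le\gamma/4+Ch\ell\le1$, and \eqref{uppereq} follows.
\end{proof}

\section{Imitation of the noise and the proof of Theorem \ref{lower}}\label{sec:lower}

Decreasing $\Lambda$ only strengthens Theorem \ref{lower}. We therefore assume that $\Lambda\le\kappa_0$, and that $\Lambda$ is below a constant depending only on $d$ which is fixed in Lemmas \ref{response} and \ref{noise}.

\subsection{A rapidly varying quadrupole moment}

In this subsection $\nu=0$, and all constants depend only on $d$.

\begin{lem}\label{fast}
For every $m\ge2$ there is a finite union of balls $E\subset\{|x|\le1/2\}$ such that, for $\rho_0=\mathbf 1_E$, the moment $s(t)=\int q\rho_t$ satisfies $|s^{(m)}(0)|\ge c^m(m!)^2$.
\end{lem}
\begin{proof}
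\emph{Step 1: reduction to point masses.} For points $y_0,\dots,y_m$ with masses $\mu_0,\dots,\mu_m$, let
\[
\cL=\sum_{i\ne k}\mu_kF(y_i-y_k)\cdot\nabla_{y_i}.
\]
Let $\Phi(y)$ be the coefficient of $\mu_0\mu_1\cdots\mu_m$ in $\cL^m\sum_i\mu_iq(y_i)$. Let $O_0,\dots,O_m\subset\{|x|\le1/2\}$ be balls with disjoint closures, and let $s_S$ be the moment for $E=\bigcup_{j\in S}O_j$. We claim that
\begin{equation}\label{polar}
\sum_{S\subset\{0,\dots,m\}}(-1)^{m+1-|S|}s_S^{(m)}(0)=\int_{O_0\times\dots\times O_m}\Phi .
\end{equation}
For the smooth kernel $F_r$, repeated differentiation gives $s^{(m)}(0)=\int\Psi\,d\rho_0^{\otimes(m+1)}$ for every compactly supported measure $\rho_0$, with one smooth symmetric function $\Psi$. Taking $\rho_0=\sum\mu_i\delta_{y_i}$ shows that $(m+1)!\Psi$ is the function $\Phi$ for $F_r$. Inclusion--exclusion now gives \eqref{polar} for $F_r$, and Lemma \ref{gevrey} allows us to let $r=e^{-k}\to0$. The left side has $2^{m+1}$ terms, so it suffices to find balls with $|\int\Phi|\ge c^m(m!)^2$.

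For $2\le j\le m$ let $r_j=4^{j-m-1}$, and let $O_j$ have center $r_je_1$ and radius $r_j/4$. Put $r_0=r_1=r_2/100$, and note that $r_0\ge c^m$. Define
\[
g(y_0,y_1)=\int_{O_2\times\dots\times O_m}\Phi\,dy_2\cdots dy_m,\qquad\xi(w)=r_0(1-w^2,2w,0,\dots,0).
\]
We continue $g(\xi(w),0)$ to complex $w$ with $|w|\le2$. For the distance between $y_0=\xi(w)$ and $y_1=0$ we use the root $\sqrt{\xi\cdot\xi}=r_0(1+w^2)$. For all other distances we use the principal root. This is allowed by \eqref{cone}, because $|\xi(w)|\le7r_0\le|y_j|/10$ for $y_j\in O_j$, $j\ge2$.

\emph{Step 2: an upper bound.} Suppose that $|w|=2$ or $w\in[-1,1]$, so that $|\xi\cdot\xi|\ge r_0^2$. Let $y=(\xi(w),0,y_2,\dots,y_m)$ with $y_j\in O_j$. For a small absolute constant $\eta$ and all $i<k$, the function $\zeta\mapsto F(y_i-y_k+\zeta)$ is holomorphic and bounded by $Cr_k^{1-d}$ on $|\zeta|\le3\eta r_k$. We measure complex displacements $z=(z_0,\dots,z_m)$ by
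\[
\|z\|=\max\Big\{|z_0|,\ \max_{j\ge1}|z_j-z_0|/r_j\Big\}.
\]
For $\|z\|\le\eta$ and complex masses $|\mu_k|\le r_k^d$, put $V_i=\sum_{k\ne i}\mu_kF(y_i+z_i-y_k-z_k)$. Then $|V_0|\le C\sum r_k\le C$. In $V_j-V_0$, the masses with $k\le j$ contribute at most $C\sum_{k\le j}r_k\le Cr_j$. For $k>j$, the two arguments of $F$ differ by at most $Cr_j$, and \eqref{cone} gives $|\nabla F|\le Cr_k^{-d}$ on the segment between them. So each of these masses also contributes at most $Cr_j$. Thus $\|V\|\le Cm$.

If $\|z(0)\|\le\eta/2$, the solution of $z'=V$ therefore exists for complex $|t|\le c/m$ and is holomorphic in $(t,\mu)$. Along it, $|\sum\mu_iq(y_i+z_i)|\le C$. Cauchy's estimates in $t$ and $\mu$ give $|\Phi(y+z(0))|\le Cm!(Cm)^m\prod_jr_j^{-d}$. After integration,
\begin{equation}\label{gupper}
|g(y_0,y_1)|\le C^m(m!)^2\qquad\text{for }|y_0-\xi(w)|,\ |y_1|\le\eta r_0/4 .
\end{equation}

\emph{Step 3: the leading pole.} Since $F$ is odd and $q$ is quadratic,
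\[
\cL\sum_i\mu_iq(y_i)=\sum_{i<k}\mu_i\mu_kG(y_i-y_k),\qquad G(x)=2c_*q(x)(x\cdot x)^{-d/2}.
\]
In a term which contributes to $\Phi$, each further application of $\cL$ differentiates in a variable $y_i$ that is already present and attaches a new index $k$ through a factor $F(y_i-y_k)$. Each term thus contains at most one factor with argument $\pm(y_0-y_1)$. This factor carries at most $m-2$ derivatives, unless it is the initial factor $G$ and receives all $m-1$. In that case the derivatives are in the directions $F(y_0-y_j)-F(y_1-y_j)$, $2\le j\le m$, and there are $(m-1)!$ orders in which to attach the indices.

A derivative of order $k$ of $F$ or $G$ is a polynomial times $(x\cdot x)^{-d/2-k}$. Hence
\[
f(w)=(1+w^2)^{d+2m-2}g(\xi(w),0)
\]
is holomorphic for $|w|\le2$. At $w=i$, the only terms that survive are those in which all $m-1$ derivatives fall on the power of $x\cdot x$ in $G(y_0-y_1)$. With $\xi=\xi(i)=2r_0(1,i,0,\dots,0)$ we get
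\[
f(i)=\frac{2c_*q(\xi)\,(m-1)!}{r_0^{d+2m-2}}\prod_{k=0}^{m-2}(-d-2k)\prod_{j=2}^m\int_{O_j}\xi\cdot\big(F(\xi-y)-F(-y)\big)\,dy .
\]
The integrands are harmonic in $y$, and $\xi\cdot\xi=0$. By the mean value property, the $j$th integral equals
\[
-2c_*r_0r_j|O_j|\Big[(r_j^2-4r_0r_j)^{-d/2}-r_j^{-d}\Big],
\]
which has modulus at least $cr_0^2$. Since $|q(\xi)|=4r_0^2$, we conclude that $|f(i)|\ge c^m(m!)^2$.

\emph{Step 4: return to real points.} By \eqref{gupper} and the maximum principle, $|f|\le C^m(m!)^2$ for $|w|\le2$. The two-constants theorem and Step 3 then give $w_*\in[-1,1]$ with $|g(\xi(w_*),0)|\ge c^m(m!)^2$, for a smaller $c$. By \eqref{gupper} and Cauchy's estimate, $|\nabla g|\le C^m(m!)^2$ within distance $\eta r_0/8$ of this point. Let $O_0,O_1$ be the balls of radius $c_2^m$ around $\xi(w_*)$ and $0$. If $c_2$ is small, then on $O_0\times O_1$ the real function $g$ keeps its sign and at least half its size. Hence $|\int\Phi|\ge c^m(m!)^2$.
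\end{proof}

\subsection{A basis of sampled signals}

We call $\varrho\not\equiv0$ a \emph{source} if $0\le\varrho\le\Lambda$, its mass is at most one, its center of mass is $0$, and it is supported in $\{|x|\le2\}$. Let $\varrho_t$ be its evolution under \eqref{pde} with $\nu=0$. Its \emph{signal} is the vector $v\in\RR^M$ with entries
\[
v_n=\int_0^{t_n}\!\!\int q\,\varrho_t\,dx\,dt,\qquad1\le n\le M .
\]
Note that $|v_n|\le C$.

\begin{proposition}\label{basis}
For large $M$ there are sources $\varrho^1,\dots,\varrho^M$, with signals $v^1,\dots,v^M$, such that every $y\in\RR^M$ can be written as $y=\sum_k\alpha_kv^k$ with $\max_k|\alpha_k|\le e^{C\sqrt M}|y|$.
\end{proposition}
\begin{proof}
It is enough to prove that
\begin{equation}\label{dual}
\sup_v|\lambda\cdot v|\ge e^{-C\sqrt M}|\lambda|\qquad\text{for all }\lambda\in\RR^M,
\end{equation}
where the supremum runs over all signals. Indeed, the signals then span $\RR^M$. Choose $M$ of them whose determinant is, in modulus, at least half the supremum. By Cramer's rule, each coordinate functional of this basis is bounded by $2$ on all signals. By \eqref{dual} its norm is at most $2e^{C\sqrt M}$.

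Fix $\lambda\ne0$ and put $\lambda_0=-\sum_{n\ge1}\lambda_n$. After multiplying by a scalar, we have $|\lambda_n|\le1$ for $0\le n\le M$ and $\lambda_{n_*}=1$ for some $n_*$. Let $m=\lceil A\sqrt M\rceil$, with $A\ge1$ to be chosen. Until that choice is made, constants depend only on $d$.

Take the solution $\rho_t$ of Lemma \ref{fast} for the order $m-1$. Translate it so that its center of mass, which is conserved, is $0$. This changes $s$ by a constant. Let $S$ be the product of $\int_0^ts$ and a fixed cut-off of Gevrey class $2$, supported in $(-\tau_0,\tau_0)$ and equal to one on $[-\tau_0/2,\tau_0/2]$. Write $S(t)=\int\widehat S(\omega)e^{i\omega t}d\omega$. Lemmas \ref{gevrey} and \ref{fast} give
\begin{equation}\label{Sbounds}
|\widehat S(\omega)|\le Ce^{-c\sqrt{|\omega|}},\qquad|S^{(m)}(0)|\ge(cm^2)^m .
\end{equation}
Define
\[
\Gamma(\tau,\kappa)=\sum_{n=0}^M\lambda_nS\big(\tau+\kappa(n-n_*)h\big).
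\]
The function $t\mapsto\kappa\rho_{\tau+\kappa(t-t_{n_*})}$ again solves \eqref{pde} with $\nu=0$. If
\begin{equation}\label{admissible}
|\tau|\le\tau_0/4,\qquad0<\kappa\le\min\{\Lambda/2,\tau_0/4\},
\end{equation}
then its initial value is a source, whose signal satisfies $\lambda\cdot v=\Gamma(\tau,\kappa)$. We must show that $\Gamma$ is not too small on the set \eqref{admissible}.

We first locate a band of frequencies in $S$. Let $\chi$ be of Gevrey class $3/2$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(\omega/2^j)=1$ for $\omega>0$. Put $I(\Omega)=\int\omega^m\chi(\omega/\Omega)\widehat S(\omega)\,d\omega$. Since $S$ is real, \eqref{Sbounds} implies
\[
\sum_{j}|I(2^j)|\ge\tfrac12(cm^2)^m,\qquad|I(\Omega)|\le C\Omega(2\Omega)^me^{-c\sqrt\Omega}.
\]
For suitable $c_3,C_3$, the terms with $2^j\notin[c_3m^2,C_3m^2]$ make up less than half of this lower bound. The number of remaining terms is bounded. So there is $\Omega\in[c_3m^2,C_3m^2]$ with
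\begin{equation}\label{band}
\Omega^{-m}|I(\Omega)|\ge c^m .
\end{equation}

Next we recover this band from $\Gamma$. Let $\phi$ be the convolution of $\frac1{2\pi}\mathbf 1_{[2,2+2\pi]}$ with a probability density of Gevrey class $3/2$ supported in $[-1,1]$. Then $\phi$ is supported in $[1,10]$ and $\int\phi(\theta)e^{ik\theta}d\theta=\delta_{k0}$ for $k\in\mathbb Z$. For $p(\theta)=\sum_n\lambda_ne^{i(n-n_*)\theta}$ it follows that
\begin{equation}\label{one}
\int p(bx)\,x\,\phi(bx)\,db=\lambda_{n_*}=1\qquad\text{for all }x>0 .
\end{equation}
Write $x^{m+1}\chi(x)\phi(bx)=\int a_b(u)e^{iux}du$. This function vanishes unless $b\in[1/2,20]$. On $[1/2,2]$ the $k$th derivative of $x^{m+1}$ is at most $3^{m+1}k!$, so the $k$th derivative of the product is at most $C^{m+k}(k!)^{3/2}$. Hence $|a_b(u)|\le C^me^{-c|u|^{2/3}}$. Inserting \eqref{one} with $x=\omega/\Omega$ into the definition of $I(\Omega)$ gives the identity
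\[
\Omega^{-m}I(\Omega)=\int_{1/2}^{20}\!\int_\RR a_b(u)\,\Gamma\Big(\frac u\Omega,\frac{bM}\Omega\Big)\,du\,db .
\]
Here $bM/\Omega\le20/(c_3A^2)$. Fix $A$ so large that the condition on $\kappa$ in \eqref{admissible} holds. Since $|\Gamma|\le CM$ everywhere, the region $|u|>\tau_0\Omega/4$ contributes at most $C^mMe^{-cm^{4/3}}$. For large $M$ this is negligible in comparison with \eqref{band}. Therefore $|\Gamma|\ge c^m$ somewhere on \eqref{admissible}. As $|\lambda|\le\sqrt M$, this proves \eqref{dual}.
\end{proof}

\subsection{The construction and its error estimates}

We introduce a large parameter $\Theta$, determined by $\nu$ through
\begin{equation}\label{param}
\sigma=\Theta^{-7},\qquad D=\Theta^{20(d+2)},\qquad U=\sigma^{d+2}D^{-d-1},\qquad\sqrt\nu=\Theta^4U .
\end{equation}
Thus $\nu=\Theta^{-a_d}$, where $a_d>0$ depends only on $d$. With suitable constants in Theorem \ref{lower}, we may assume that $\Theta$ exceeds any given constant, exceeds $M^3$, and exceeds the factor $e^{C\sqrt M}$ of Proposition \ref{basis}. We may also assume that $K\le\Theta$ and $\nu/\Theta\le\nu'\le\nu$.

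Let $J=\lceil\Theta^3\rceil$, $R=\lceil\Theta^8\rceil$, and $p_j=jD^2e_1$ for $1\le j\le J$. For $1\le l\le d$ put $l'=l+1$ modulo $d$. For each pair $(j,l)$ we place $MR$ small sources, indexed by $g$, at the points
\[
p_j+D_ge_{l'},\qquad D_g\in\{D(1+i/(MR)):0\le i<MR\}.
\]
They consist of $R$ copies of each $\varrho^k(\cdot/\sigma)$, with the coordinates permuted so that $q$ becomes $x_lx_{l'}$. We write $j(g),l(g),k(g)$ for the labels of source $g$. Each source also has a sign $\theta_g=\pm1$. If $\theta_g=-1$, it is reflected about its center in the coordinate $x_{l(g)}$.

There are at most $\Theta^{12}$ sources, each of mass $m_g\le\sigma^d$. Their total mass is thus at most $\Theta^{-2}$. The remaining mass is spread uniformly over the $J$ balls of radius $D^{1/2}$ around the points $p_j$, which we call \emph{clouds}. The density in the clouds is at most $1/D$.

This defines $\rho_0^\theta\in\cD_\Lambda$. The clouds, and the masses and centers of the sources, do not depend on $\theta$. Let $Z_\theta$ be the flow of $\rho_0^\theta$ without diffusion. Since velocities are bounded by $C$, distinct clouds and sources stay at distance at least $D':=D\Theta^{-9}$ from each other for $t\le1$.

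\begin{lem}\label{response}
For any signs $\theta,\theta'$, any $a$ in cloud $j$ and $1\le n\le M$,
\[
\Big|Z_\theta^{t_n}(a)-Z_{\theta'}^{t_n}(a)-dc_*U\sum_{g:\,j(g)=j}(\theta_g-\theta'_g)\Big(\frac D{D_g}\Big)^{d+1}v_n^{k(g)}e_{l(g)}\Big|\le U .
\]
\end{lem}
\begin{proof}
Let $z_g(t)$ be the center of mass of source $g$, and let $Q_g(t)$ be its matrix of second moments about $z_g(t)$. The source has diameter at most $C$, and its own field does not move $z_g$, because $F$ is odd. Taylor expansion about the centers of mass gives
\begin{align}
\dot z_g&=\int_{\rm clouds}F(z_g-Z(a'))\rho_0^\theta(a')\,da'+\sum_{g'\ne g}m_{g'}F(z_g-z_{g'})+O(D'^{-d-1}),\label{center}\\
\dot Z(a)&=\int_{\rm clouds}F(Z(a)-Z(a'))\rho_0^\theta(a')\,da'+\sum_gm_gF(Z(a)-z_g)\notag\\
&\qquad+\frac12\sum_{g:\,j(g)=j}\nabla^2F(-D_ge_{l(g)'}):Q_g+O(D^{-d-3/2}).\label{cloud}
\end{align}
The error in \eqref{cloud} has three parts. The third-order terms are $O(D^{-d-2})$. Replacing $Z(a)-z_g$ by $-D_ge_{l(g)'}$ costs $O(D^{1/2}D^{-d-2})$. The second-order terms of the sources of other clouds are $O(D^{-2d-2})$.

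Let $E(t)$ be the largest discrepancy, between the signs $\theta$ and $\theta'$, in the position of a cloud particle or of a center $z_g$. We compare the first two terms on the right of \eqref{center} and \eqref{cloud} for the two choices. For the cloud integral in \eqref{cloud} we use Lemma \ref{loglip} with $\lambda=3/D$ and $r=D^{-d-1}$. For the other terms we use $|\nabla F|\le CD'^{-d}\le C/D$. The differences are at most
\begin{equation}\label{feedback}
CD^{-1}\log D\,\big(E+D^{-d-1}\big).
\end{equation}
All remaining terms are $O(D'^{-d-1})$, so Gronwall's lemma gives $E\le CD'^{-d-1}$. By \eqref{param}, the quantity \eqref{feedback} is then at most $D^{-d-3/2}$.

It remains to evaluate the quadrupole term. The field of all other bodies has gradient $O(D'^{-d})$ near source $g$. Relative to $z_g$, the particles of the source therefore satisfy the equation of the isolated source up to an error $O(D'^{-d})$. By Lemma \ref{loglip} with $r=D'^{-d}$ and Gronwall's lemma, they stay within $Cr^{1-C_0\Lambda}\le C/D'$ of the isolated motion, if $\Lambda$ is small. Replacing each $Q_g$ by its value for the isolated source thus costs $O(D^{-d-1}/D')=O(D^{-d-3/2})$ in \eqref{cloud}.

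Equation \eqref{pde} with $\nu=0$ is invariant under $\rho\to\rho(\cdot/\sigma)$ and under orthogonal maps. For the isolated source, with $l=l(g)$, only the entries $Q_{lb}=Q_{bl}$ with $b\ne l$ depend on $\theta_g$, and
\[
Q_{ll'}(t)=\theta_g\sigma^{d+2}\int q\,\varrho^{k(g)}_t .
\]
Direct differentiation gives $\partial_l\partial_bF(-D_ge_{l'})=dc_*D_g^{-d-1}\delta_{bl'}e_l$ for $b\ne l$. Now subtract the two versions of \eqref{cloud} and integrate in time. The total error is $CD^{-d-3/2}\le U$.
\end{proof}

\begin{lem}\label{noise}
Let $\tilde\nu\in[\nu/\Theta,\nu]$, and let $Y$ be the mean-field flow with parameter $\tilde\nu$ and initial density $\rho_0^\theta$. Let $a_1,\dots,a_K$ be i.i.d.\ with density $\rho_0^\theta$. Then the laws of
\[
\big(Y(a_i,B_i)\big)_{i\le K}\qquad\text{and}\qquad\big(Z_\theta(a_i)+\sqrt{2\tilde\nu}B_i\big)_{i\le K}
\]
on $[0,1]$ are within $C/\Theta$ in total variation.
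\end{lem}
\begin{proof}
Put $r=\sqrt{\tilde\nu}$ and $\epsilon_t(B)=\sup_a|Y^t(a,B)-Z_\theta^t(a)|$. We have $Y^t=Z_\theta^t+\sqrt{2\tilde\nu}B^t+\int_0^tb$, where
\[
b^t=\EE'\int\Big[F\big(Y^t(a,B)-Y^t(a',B')\big)-F\big(Z_\theta^t(a)-Z_\theta^t(a')\big)\Big]\rho_0^\theta(a')\,da' .
\]
Lemma \ref{loglip} gives $|b^t|\le C_0\Lambda\log(1/r)(r+\epsilon_t(B)+\EE\epsilon_t)$. Gronwall's lemma, applied first in expectation and then pathwise, yields
\[
\epsilon_t(B)\le Cr^{1-C_0\Lambda}(1+B^*)\le\Theta r(1+B^*).
\]
The last step holds when $\Lambda$ is small in terms of $d$, because $r\ge\Theta^{-(a_d+1)/2}$.

Now let $a$ be in a cloud and $B^*\le\Theta$, and estimate $b$ again. If $(B')^*\le\Theta$, the two arguments of $F$ differ by at most $4\Theta^2r$. The clouds then contribute at most $CD^{-1}\Theta^2r\log\Theta$, by Lemma \ref{loglip} with $\lambda=3/D$. The sources contribute at most $CD^{-d}\Theta^2r$. The event $(B')^*>\Theta$ has probability at most $Ce^{-c\Theta^2}$, and on it the inner integral is bounded by $C$, by \eqref{compress} and Lemma \ref{loglip}. Hence $|b^t|\le\Theta^{-2}r$.

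The probability that some $a_i$ lies in a source or some $B_i^*$ exceeds $\Theta$ is at most $C/\Theta$. We conclude by Lemma \ref{girsanov} with $\alpha=K\Theta^{-4}\tilde\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $W_1,\dots,W_J$ be independent Brownian motions in $\RR^d$, and put
\[
y^{j,l}=\big(\sqrt{2(\nu-\nu')}\,W_j^{t_n}\cdot e_l\big)_{1\le n\le M}\in\RR^M .
\]
The event $\mathcal G$ that $|y^{j,l}|\le\Theta\sqrt\nu=\Theta^5U$ for all $j,l$ has probability at least $1-1/\Theta$. On $\mathcal G$, Proposition \ref{basis} gives $y^{j,l}=\sum_k\alpha_k^{j,l}v^k$ with $|\alpha_k^{j,l}|\le\Theta^6U$.

There are $R\ge\Theta^8$ sources with labels $(j,l,k)$, and their weights $(D/D_g)^{d+1}$ lie in $[2^{-d-1},1]$. Choose their signs one at a time, always moving the partial sum toward the target. This achieves
\[
\Big|dc_*U\sum_g\theta_g(D/D_g)^{d+1}-\alpha_k^{j,l}\Big|\le CU,
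\]
where the sum is over these $R$ sources. Call the resulting signs $\theta(W)$, and let $\theta^*$ be the signs obtained when all targets are zero. Off $\mathcal G$ put $\theta(W)=\theta^*$. We take $\rho_0^*=\rho_0^{\theta^*}$, and we let $\pi$ be the law of $\rho_0^{\theta(W)}$. On $\mathcal G$, Lemma \ref{response} shows that for all $a$ in cloud $j$ and all $n$,
\begin{equation}\label{mimic}
\big|Z_{\theta(W)}^{t_n}(a)-Z_{\theta^*}^{t_n}(a)-\sqrt{2(\nu-\nu')}\,W_j^{t_n}\big|\le CMU .
\end{equation}

We now compare the two laws in \eqref{lowereq}. For $N\ge\nu^{-C}$, Proposition \ref{mf} and Lemma \ref{noise} allow us to replace them, at a cost of $C/\Theta$, by the laws of
\begin{equation}\label{two}
Z_{\theta^*}^{t_n}(a_i)+\sqrt{2\nu}B_i^{t_n}\qquad\text{and}\qquad Z_{\theta(W)}^{t_n}(a_i)+\sqrt{2\nu'}B_i^{t_n}.
\end{equation}
With probability at least $1-K\Theta^{-2}-K^2/J\ge1-2/\Theta$, the points $a_i$ lie in distinct clouds $j_1,\dots,j_K$. The restriction of their law to this event does not depend on $\theta$.

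Condition on such points and on $W\in\mathcal G$. The second array in \eqref{two} then has independent Gaussian increments of variance $2\nu'h$ per coordinate. By \eqref{mimic} and Pinsker's inequality, its law is within
\[
C\Big(\frac{KM\cdot M^2U^2}{\nu'h}\Big)^{1/2}\le CM^2\Theta^{-3}\le\frac1\Theta
\]
of the law of
\[
Z_{\theta^*}^{t_n}(a_i)+\sqrt{2(\nu-\nu')}\,W_{j_i}^{t_n}+\sqrt{2\nu'}B_i^{t_n}.
\]
Because the $j_i$ are distinct, averaging this last law over all $W$ gives exactly the law of the first array in \eqref{two}, given the $a_i$. The total distance is therefore at most $C/\Theta\le\nu^{1/(2a_d)}$.
\end{proof}

\section{Comparison with regular kernels $F\in W^{1,\infty}(\RR^d)$}\label{sec:lip}

In this section the kernel in \eqref{sys} is a bounded Lipschitz function $F$ with no cut-off, as in \cite[Section 4]{HLL}. For large $N$, the bound obtained there has the same form \eqref{old} as in the Newtonian case. The resolution limits, however, are very different. Define
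\[
\check\nu:=\frac1{4dK(M-1)\Delta t}\sum_{i=1}^K\sum_{n=1}^{M-1}\big|X_i^{(n+1)}-2X_i^{(n)}+X_i^{(n-1)}\big|^2 .
\]

\begin{thm}\label{lip}
Let $d\ge2$ and $M\ge2$.

(i) For every $F\in W^{1,\infty}$ there is $C=C(d,\|F\|_{W^{1,\infty}})$ such that, for all $\nu>0$, $N\ge\max\{K,2\}$ and $\rho_0$,
\[
\EE\big(\sqrt{\check\nu/\nu}-1\big)^2\le C\Big(\frac1{KM}+\Delta t^2+\frac{\Delta t^3}\nu\Big).
\]

(ii) For every $K\ge1$ and $\varepsilon\in(0,1)$ there are a kernel $F$, with $|F|\le1$ and $\operatorname{Lip}F\le2$, and a constant $c>0$, both independent of $M$, with the following property. If $\Lambda>0$ and $0<\nu'\le\nu\le c\Delta t^3/\log(1/\Delta t)$, then there are $\rho_0^*\in\cD_\Lambda$ and a probability measure $\pi$ on $\cD_\Lambda$ for which the distance in \eqref{lowereq} is at most $\varepsilon$ for all large $N$.
\end{thm}
\begin{proof}
(i) Over a time $h$, each particle moves by $O(h+\sqrt{\nu h})$ in $L^2$, and each drift changes by at most a constant times that amount. The second difference of $X_i$ thus equals that of $\sqrt{2\nu}B_i$, up to an error of $L^2$ norm $Ch(h+\sqrt{\nu h})$. Divided by $\sqrt{4\nu h}$, the Brownian second differences are standard Gaussian vectors, independent unless they belong to the same particle at adjacent times. Their normalized mean square has mean one and variance at most $C/(KM)$. The triangle inequality gives the claim.

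(ii) Fix an integer $J\ge20K^2/\varepsilon$ and put $F(x)=f(x_1)\phi(x_2)$. Here $\phi:\RR\to[0,1]$ is $1$-Lipschitz and $4J$-periodic, equal to $1$ on $[-1,1]$ and to $0$ on $[2,4J-2]$. The map $f:\RR\to\RR^d$ is $1$-Lipschitz with $|f|\le1$, equal to $-e_1$ on $(-\infty,-2]$ and to $0$ on $[-1,1]$. We also require that the translates $f(p+\cdot)$, $p=4,8,12,\dots$, be dense among the $1$-Lipschitz maps from $[0,2]$ to the closed unit ball. This is arranged by listing a countable dense family and joining its members linearly.

Let $0<\mu\le1/4$. Let $y_1,\dots,y_J$ be paths in $\RR^d$ with
\begin{equation}\label{paths}
y_j(0)=0,\qquad|y_j'|,\ |y_j''|\le\mu/(4J^2).
\end{equation}
The function $\varphi_j(t)=(1-\mu)t/J+y_j(t)\cdot e_1$ has derivative in $[1/(2J),1]$. So $Jy_j'/\mu$ is a $1$-Lipschitz function of $\varphi_j$, bounded by one. Hence there is $p_j\in\{4,8,\dots\}$ with
\[
\big|f(p_j+\varphi_j(t))-Jy_j'(t)/\mu\big|\le\sqrt{\nu'}\qquad\text{for }0\le t\le1 .
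\]

Choose a bounded set $E_j\subset\{|x_1|\le\sqrt{\nu'},\ x_2\in[4j,4j+\frac14]+4J\mathbb Z\}$ of volume at least $1/\Lambda$, independently of the paths. Put mass $(1-\mu)/J$ uniformly on $E_j$, and a hidden mass $\mu/J$ uniformly on $E_j-p_je_1$. Consider the reference motion which translates the first part by $y_j(t)$ and the hidden part by $-(1-\mu)te_1/J$. In this motion, only the two parts with the same index interact with each other. It solves the mean-field equation of motion without noise, up to an error $C\sqrt{\nu'}$.

Let the diffusion parameter be $\tilde\nu\in\{\nu',\nu\}$. By Gronwall's lemma, each mean-field trajectory stays within $C\sqrt{\tilde\nu}(1+B^*)$ of its reference motion, with $C=C(d)$. For a pair that does not interact in the reference motion, $F$ vanishes within distance $1/4$ of the reference argument, so $|F|$ is at most $16$ times the squared deviation. The drift of a particle from $E_j$ therefore differs from $y_j'$ by at most
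\[
C\mu\sqrt{\tilde\nu}(1+B^*)+C\tilde\nu(1+B^*)^2 .
\]
Apply Lemma \ref{girsanov} with $\alpha=\tilde\nu(\varepsilon/20)^2$, and Markov's inequality. The law of $K$ mean-field trajectories is within
\[
K\mu+CK(\mu^2+\tilde\nu)\varepsilon^{-2}+\varepsilon/20
\]
of the law of their reference motions plus $\sqrt{2\tilde\nu}B_i$. We choose $\mu$ and $c$ so that this is at most $\varepsilon/10$. For finite $N$, the classical coupling \cite{Sz} shows that the drift of $X_i$ differs from $u(t,X_i^t)$ by $O(N^{-1/2})$ in $L^2$, uniformly in $\rho_0$. By Lemma \ref{girsanov}, the resulting error tends to zero as $N\to\infty$.

For $\rho_0^*$ take all $y_j=0$. For $\pi$, let $y_j$ interpolate $\sqrt{2(\nu-\nu')}W_j^{t_n}$ by a fixed smooth step on each sampling interval, where the $W_j$ are independent Brownian motions. With probability at least $1-\varepsilon/10$ we have $|y_j'|,|y_j''|\le C(d,J,\varepsilon)h^{-2}\sqrt{\nu h\log M}$ for all $j$. This implies \eqref{paths} if $c$ is small. On the complementary event take all $y_j=0$.

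With probability at least $1-K\mu-K^2/J\ge1-\varepsilon/10$, the observed particles start in distinct sets $E_j$. Averaging over $W$ then identifies the two laws, as at the end of the proof of Theorem \ref{lower}. The errors add up to less than $\varepsilon$ for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHPP} C.~Amorino, A.~Heidari, V.~Pilipauskait\.e, and M.~Podolskij. Parameter estimation of discretely observed interacting particle systems. \emph{Stochastic Process. Appl.}, 163, 2023.
\bibitem{APP} C.~Amorino, F.~Pina, and M.~Podolskij. Nonparametric estimation of the diffusion-interaction function in particle systems. arXiv:2609.24374, 2026.
\bibitem{BLL} A.~L. Bertozzi, T.~Laurent, and F.~L\'eger. Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions. \emph{Math. Models Methods Appl. Sci.}, 22, 2012.
\bibitem{BM} J.~M. Burgu\'es and J.~Mateu. On the analyticity of the trajectories of the particles in the planar patch problem for some active scalar equations. \emph{Discrete Contin. Dyn. Syst.}, 42, 2022.
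\bibitem{Da} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{Ga} P.~Gamblin. Syst\`eme d'Euler incompressible et r\'egularit\'e microlocale analytique. \emph{Ann. Inst. Fourier}, 44, 1994.
\bibitem{GS} A.~Gloter and M.~S{\o}rensen. Estimation for stochastic differential equations with a small diffusion coefficient. \emph{Stochastic Process. Appl.}, 119, 2009.
\bibitem{GLV} R.~Guy, C.~Lar\'edo, and E.~Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. \emph{Stochastic Process. Appl.}, 124, 2014.
\bibitem{HKT} P.~Hall, J.~W. Kay, and D.~M. Titterington. Asymptotically optimal difference-based estimation of variance in nonparametric regression. \emph{Biometrika}, 77, 1990.
\bibitem{HLL} H.~Huang, J.-G. Liu, and J.~Lu. Learning interacting particle systems: diffusion parameter estimation for aggregation equations. \emph{Math. Models Methods Appl. Sci.}, 29, 2019.
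\bibitem{LZ} M.~Latocca and S.~M. Zodji. Smoothness and generic non-analyticity of particle trajectories for the two-dimensional Euler equations. arXiv:2612.23978, 2026.
\bibitem{LP} D.~Lazarovici and P.~Pickl. A mean field limit for the Vlasov--Poisson system. \emph{Arch. Ration. Mech. Anal.}, 225, 2017.
\bibitem{Le} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{Se} P.~Serfati. Structures holomorphes \`a faible r\'egularit\'e spatiale en m\'ecanique des fluides. \emph{J. Math. Pures Appl.}, 74, 1995.
\bibitem{Sh} A.~Shnirelman. On the analyticity of particle trajectories in the ideal incompressible fluid. arXiv preprint, 2012.
\bibitem{SU} M.~S{\o}rensen and M.~Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. \emph{Bernoulli}, 9, 2003.
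\bibitem{Su} F.~Sueur. Smoothness of the trajectories of ideal fluid particles with Yudovich vorticities in a planar bounded domain. \emph{J. Differential Equations}, 251, 2011.
\bibitem{Sz} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464. Springer, 1991.
\bibitem{WBCL} L.~Wang, L.~D. Brown, T.~T. Cai, and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, 36, 2008.
\end{thebibliography}
\end{document}
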